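\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\ftwo}{\mathbb F_2}
\newcommand{\oo}{\{+1,-1\}}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\distlu}[1]{\mathcal D^{lin,U}_{#1}}
\newcommand{\distcu}[1]{\mathcal D^{\rightarrow,U}_{#1}}

\title{Linear Sketching over $\mathbb F_2$ via Approximate Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kannan, Mossel and Yaroslavtsev showed that, on uniformly random inputs, a one-way protocol for $f(x+y)$ with error $\Theta(1/n)$ can be replaced by an $\ftwo$-sketch for $f$ of the same length with error $1/3$. We give a half-page proof that uses neither Fourier analysis nor information theory. A short protocol yields many shifts that almost preserve $f$, and the sketch is the input modulo their span. In this way a $c$-bit protocol with error $\eps$ becomes a $c$-bit sketch with error $2n\eps$.

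The same approach gives a short proof of their structural theorem on approximate Fourier dimension, and lets us replace $n$ in the error bound by the sketch complexity itself. We also show by an example that the error of the protocol cannot be raised to a constant if the length is to be preserved.
\end{abstract}

\section{Introduction}

An $\ftwo$-sketch summarizes a vector $x\in\ftwo^n$ by a few parities of its coordinates. Sketches can be added, which makes them a natural tool when the input arrives as a stream of updates or is split between several machines. Kannan, Mossel and Yaroslavtsev~\cite{KMY16} asked whether a non-linear summary can do much better when the input is split between two players. This paper concerns their answer for the uniform distribution, which compares the following two quantities.

\begin{definition}[$\ftwo$-sketching]
A \emph{sketch of dimension $k$} is a function of the form $g(x)=G(S_1\cdot x,\dots,S_k\cdot x)$, where $S_1,\dots,S_k\in\ftwo^n$ and $G$ is arbitrary. For $f\colon\ftwo^n\to\ftwo$ we write $\distlu{\delta}(f)$ for the least dimension of a sketch $g$ such that $\Pr_x[g(x)\ne f(x)]\le\delta$ for uniform $x$.
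\end{definition}

\begin{definition}[One-way communication for XOR-functions]
Let $f^+(x,y)=f(x+y)$. In a \emph{$c$-bit protocol} Alice holds $x$ and sends a message $M(x)\in\{0,1\}^c$. Bob holds $y$ and outputs a value $P(M(x),y)$. We write $\distcu{\eps}(f^+)$ for the least $c$ such that some $c$-bit protocol has error $\Pr_{x,y}[P(M(x),y)\ne f(x+y)]\le\eps$ for independent uniform $x,y$.
\end{definition}

Random coins do not change either quantity, since they can be fixed to their best value. Also $\distcu{\delta}(f^+)\le\distlu{\delta}(f)$, because Bob can obtain the parities of $x+y$ from those of $x$. The main theorem of~\cite{KMY16} (Theorem~1.4 there) is a converse with no loss in length: $\distcu{\Theta(1/n)}(f^+)\ge\distlu{1/3}(f)$. We give an elementary proof of it in the following explicit form.

\begin{theorem}\label{thm:main}
For every $f\colon\ftwo^n\to\ftwo$ and $\eps\ge0$ we have $\distcu{\eps}(f^+)\ge\distlu{2n\eps}(f)$. In particular,
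$$\distcu{\frac1{6n}}(f^+)\ge\distlu{\frac13}(f).$$
\end{theorem}

\subsection*{Previous work and our results}

\paragraph{Earlier proofs}
The proof in~\cite{KMY16} relates both sides of the inequality to a third quantity, the approximate Fourier dimension. It builds a sketch by truncating the spectrum of $f$ to a subspace and rounding at a random threshold. It bounds the error of a protocol, rectangle by rectangle, in terms of the gap between the best Fourier weights in two consecutive dimensions. A case analysis then locates a suitable gap.

Sanyal~\cite{S16} gave a second argument, which also goes through approximate Fourier dimension and studies the mutual information between Alice's message and parities of her input; see also the conference version~\cite{KMSY18}. It handles protocols with constant error and loses a constant factor in length. That statement and Theorem~\ref{thm:main} are incomparable, and we do not reprove it. Appendix~\ref{app:tightness} shows that one cannot have both constant error and no loss in length.

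\paragraph{Our proof}
We read the sketch directly off the protocol. If two inputs of Alice have the same message and Bob is usually right on both, then shifting by their sum almost preserves $f$. By the pigeonhole principle there are so many such shifts that their span has codimension at most $c$. By the triangle inequality the shifts in the span also almost preserve $f$, so $x$ modulo the span is a good sketch. No intermediate complexity measure, Fourier expansion or entropy inequality is needed. Values of $f$ are only ever compared for equality, so the proof applies to functions with any range.

\paragraph{Applications}
The lower bounds for specific functions in~\cite{KMY16} rest on their structural theorem about approximate Fourier dimension (Theorem~3.4 there). Our proof bypasses that theorem, but one standard Fourier identity is enough to recover all three of its parts. We also show that the error $\frac1{6n}$ in Theorem~\ref{thm:main} can be replaced by $\frac1{36k}$, where $k=\distlu{1/3}(f)$.

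\paragraph{Other previous work}
The closest arguments to ours concern protocols with no error. Montanaro and Osborne~\cite{MO09} determined the deterministic one-way complexity of $f^+$ by counting the exact periods of $f$. Podolskii and Sluch~\cite{PS23} recast this in linear-algebraic terms in order to treat partial functions. They work with the span of the ``good shifts'' $x+x'$, where $M(x)=M(x')$. Our proof is a version of this argument that tolerates errors.

The tools that make it tolerate errors are also familiar. Finding approximate periods as differences of points with a common approximation is the pigeonhole step of Croot and Sisask~\cite{CS10}. After a change of basis, the rest is the standard fact that variables of small total influence can be fixed at little cost, as in junta testing~\cite{FKRSS04}. Our contribution is the observation that these steps suffice for Theorem~\ref{thm:main}.

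For worst-case inputs, Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} used Chang's lemma to turn protocols with $\Omega(n)$ players into sketches. We do not address the two-player worst-case conjecture of~\cite{KMY16}.

\paragraph{Organization}
Section~\ref{sec:prelims} records two inequalities, and Section~\ref{sec:uniform} deduces Theorem~\ref{thm:main} from them. Nothing after that is needed for the main theorem. Section~\ref{sec:applications} contains the applications and Appendix~\ref{app:tightness} the example.

\section{Preliminaries}\label{sec:prelims}

Random vectors are uniform over $\ftwo^n$ unless another set is indicated. We write $H\le\ftwo^n$ for a linear subspace and $H^\perp$ for the subspace of vectors orthogonal to it.

\begin{definition}[Influence of a shift]
The \emph{influence} of $z\in\ftwo^n$ on $f$ is $I(z)=\Pr_y[f(y+z)\ne f(y)]$.
\end{definition}

If $f$ differs at $y$ and $y+z+z'$, then it differs at $y$ and $y+z$, or at $y+z$ and $y+z+z'$. Since $y+z$ is uniform,
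\begin{equation}\label{eq:triangle}
I(z+z')\le I(z)+I(z').
\end{equation}
Given a protocol, let $e(x)=\Pr_y[P(M(x),y)\ne f(x+y)]$, so that its error is $\E_x[e(x)]$. If $M(x)=M(x')$, then Bob gives the same answer on $(x,y)$ and $(x',y)$. He is therefore wrong on one of them whenever $f(x+y)\ne f(x'+y)$, and so
\begin{equation}\label{eq:message}
I(x+x')\le e(x)+e(x')\qquad\text{whenever }M(x)=M(x').
\end{equation}

\section{$\ftwo$-sketching over the uniform distribution}\label{sec:uniform}

We first show that a short protocol gives many shifts of small influence.

\begin{lemma}\label{lem:periods}
If $f^+$ has a $c$-bit protocol with error at most $\eps$, then the set $B=\{z: I(z)\le4\eps\}$ has more than $2^{n-c-1}$ elements.
\end{lemma}
\begin{proof}
More than half of all $x$ satisfy $e(x)\le2\eps$, since otherwise the error would exceed $\eps$. There are at most $2^c$ messages, so some set $R$ of more than $2^{n-c-1}$ of these inputs shares one message. For any $x_0\in R$, inequality~\eqref{eq:message} gives $R+x_0\subseteq B$.
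\end{proof}

Next, a subspace of small average influence gives a sketch.

\begin{lemma}\label{lem:sketch}
For every $H\le\ftwo^n$ there is a sketch for $f$ of dimension $n-\dim H$ with error at most $\E_{h\in H}[I(h)]$.
\end{lemma}
\begin{proof}
Choose a representative of each coset of $H$, and let $r(x)$ be the representative of $x+H$. The coset is determined by $n-\dim H$ parities of $x$, so $g_h(x)=f(r(x)+h)$ is a sketch of that dimension for every $h\in H$. For fixed $x$ and uniform $h\in H$, both $r(x)+h$ and $x+h$ are uniform on $x+H$. Hence
$$\E_{h\in H}\Pr_x[g_h(x)\ne f(x)]=\E_{h\in H}\Pr_x[f(x+h)\ne f(x)]=\E_{h\in H}[I(h)],$$
and some $g_h$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\distcu{\eps}(f^+)$, and let $H$ be the span of the set $B$ from Lemma~\ref{lem:periods}. Since $|H|>2^{n-c-1}$, we have $\dim H\ge n-c$. Choose a basis of $H$ inside $B$. A uniform $h\in H$ is the sum of a uniform subset of this basis, which has at most $n/2$ elements on average. By~\eqref{eq:triangle},
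$$\E_{h\in H}[I(h)]\le\frac n2\cdot4\eps=2n\eps.$$
Lemma~\ref{lem:sketch} now gives $\distlu{2n\eps}(f)\le c$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Approximate Fourier dimension}\label{sec:fourier}

Here Boolean functions take values in $\oo$. The Fourier coefficients of $f$ are $\hat f(S)=\E_x[f(x)(-1)^{S\cdot x}]$, and their squares sum to $1$ (see~\cite{OD14}). Expanding $f$ in characters gives $1-2I(z)=\E_y[f(y)f(y+z)]=\sum_S\hat f(S)^2(-1)^{S\cdot z}$, that is,
\begin{equation}\label{eq:fourier}
I(z)=\sum_{S\colon S\cdot z=1}\hat f(S)^2.
\end{equation}
The \emph{weight} of a subspace $A$ is $\sum_{S\in A}\hat f(S)^2$. Let $\eps_d$ be the largest weight of a $d$-dimensional subspace, and let $\Delta_d=\eps_d-\eps_{d-1}$. The following is Theorem~3.4 of~\cite{KMY16}. The condition $\Delta_d>0$ is implicit there in the definition of $\eps_d$.

\begin{theorem}\label{thm:structure}
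For every $f\colon\ftwo^n\to\oo$ and $1\le d\le n$:
\begin{enumerate}
\item $\distcu{(1-\eps_d)/2}(f^+)\le\distlu{(1-\eps_d)/2}(f)\le d$.
\item $\distlu{\gamma}(f)\ge d+1$ for every $\gamma<(1-\sqrt{\eps_d})/2$.
\item $\distcu{\Delta_d/4}(f^+)\ge d$ if $\Delta_d>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be a $d$-dimensional subspace of weight $\eps_d$.

\medskip\noindent\textbf{Part 1.}
For uniform $h\in A^\perp$, the probability that $S\cdot h=1$ is $0$ if $S\in A$ and $1/2$ otherwise. By~\eqref{eq:fourier}, $\E_{h\in A^\perp}[I(h)]=(1-\eps_d)/2$. Apply Lemma~\ref{lem:sketch} with $H=A^\perp$.

\medskip\noindent\textbf{Part 2.}
The spectrum of a sketch $g$ of dimension at most $d$ lies in the span of its parities, which has weight at most $\eps_d$. By Cauchy--Schwarz, $1-2\Pr_x[f(x)\ne g(x)]=\sum_S\hat f(S)\hat g(S)\le\sqrt{\eps_d}$.

\medskip\noindent\textbf{Part 3.}
If $z\notin A^\perp$, then $\{S\in A: S\cdot z=0\}$ has dimension $d-1$ and hence weight at most $\eps_{d-1}$. So~\eqref{eq:fourier} gives $I(z)\ge\Delta_d$. (This reproves Lemma~3.7 of~\cite{KMY16}.)

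Fix a $(d-1)$-bit protocol and a subspace $W$ with $W\oplus A^\perp=\ftwo^n$. Group the $2^d$ points of any coset of $W$ by their message. There are at most $2^{d-1}$ groups and they cannot all be singletons, so more than half of the points lie in groups of size at least two. Distinct points $x,x'$ in a group have $x+x'\notin A^\perp$, so $e(x)+e(x')\ge\Delta_d$ by~\eqref{eq:message}. Thus the average of $e$ over each such group is at least $\Delta_d/2$. Its average over every coset, and hence the error of the protocol, exceeds $\Delta_d/4$.
\end{proof}

\subsection{Error independent of the number of variables}

The factor $n$ in Theorem~\ref{thm:main} only counts the elements of $B$ needed to express a vector in their span. Since $B$ is dense, a standard packing argument shows that $O(c)$ elements suffice. A bound of the following form can also be obtained by combining~\cite{S16} with Theorem~\ref{thm:structure}; the proof below again avoids Fourier analysis.

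\begin{theorem}\label{thm:dimension-free}
If $k=\distlu{1/3}(f)\ge1$, then $\distcu{\frac1{36k}}(f^+)\ge k$.
\end{theorem}
\begin{proof}
Suppose that there is a protocol with $c\le k-1$ bits and error at most $\eps=\frac1{36k}$. Let $B$ be as in Lemma~\ref{lem:periods}, and let $H$ be its span, so that $\dim H\ge n-c$.

Write $h\in H$ as a sum of as few elements of $B$ as possible. We claim that there are at most $3c+2$ summands. Otherwise take $c+1$ disjoint triples of summands, with sums $u_0,\dots,u_c$. The $2^{c+1}$ translates $B+\sum_{j\in J}u_j$, for $J\subseteq\{0,\dots,c\}$, have total size greater than $2^n$, so two of them meet. Hence $\sum_{j\in J}u_j=b+b'$ for some non-empty $J$ and some $b,b'\in B$. This replaces at least three summands by two, contradicting minimality.

By~\eqref{eq:triangle}, every $h\in H$ has $I(h)\le4\eps(3c+2)<1/3$. Lemma~\ref{lem:sketch} gives $k\le c$, a contradiction.
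\end{proof}

\begin{thebibliography}{FKRSS04}

\bibitem[CS10]{CS10}
E.~Croot and O.~Sisask.
A probabilistic technique for finding almost-periods of convolutions.
\emph{Geometric and Functional Analysis}, 20(6):1367--1396, 2010.

\bibitem[FKRSS04]{FKRSS04}
E.~Fischer, G.~Kindler, D.~Ron, S.~Safra and A.~Samorodnitsky.
Testing juntas.
\emph{Journal of Computer and System Sciences}, 68(4):753--787, 2004.

\bibitem[HLY19]{HLY19}
K.~Hosseini, S.~Lovett and G.~Yaroslavtsev.
Optimality of linear sketching under modular updates.
In \emph{34th Computational Complexity Conference}, 2019. arXiv:1809.09063.

\bibitem[KMSY18]{KMSY18}
S.~Kannan, E.~Mossel, S.~Sanyal and G.~Yaroslavtsev.
Linear sketching over $\ftwo$.
In \emph{33rd Computational Complexity Conference}, LIPIcs 102, pages 8:1--8:37, 2018.

\bibitem[KMY16]{KMY16}
S.~Kannan, E.~Mossel and G.~Yaroslavtsev.
Linear sketching over $\ftwo$.
arXiv:1611.01879, November 2016.

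\bibitem[MO09]{MO09}
A.~Montanaro and T.~Osborne.
On the communication complexity of XOR functions.
arXiv:0909.3392, 2009.

\bibitem[O'D14]{OD14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[PS23]{PS23}
V.~V.~Podolskii and D.~Sluch.
One-way communication complexity of partial XOR functions.
arXiv:2310.20606, 2023.

\bibitem[San16]{S16}
S.~Sanyal.
One-way communication and linear sketching for uniform distribution.
Comments 1 and 2 on ECCC report TR16-174, 2016.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{The error in Theorem~\ref{thm:main} cannot be constant}\label{app:tightness}

In the following example Alice rounds her input to a covering code. Podolskii and Sluch~\cite{PS23} used covering codes to separate protocols from sketches for partial functions.

\begin{theorem}
For infinitely many $n$ there is a function $f\colon\ftwo^n\to\ftwo$ with $\distcu{t}(f^+)<\distlu{1/3}(f)$, where $t=O(\log\log n/\log n)$.
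\end{theorem}
\begin{proof}
For an integer $\ell\ge2$ put $t=2^{1-\ell}$ and $r=3\ell/t$, and let $n$ be the least multiple of $\ell$ with $n\ge2^r-1$. Then $t=3\ell/r=O(\log\log n/\log n)$. Split the coordinates into consecutive blocks of size $\ell$, and let $f$ be the XOR of the ANDs of the blocks. Every non-zero shift has influence exactly $t$ on the AND of $\ell$ bits. In particular, every unit vector has influence $t$ on $f$.

\medskip\noindent\textbf{The protocol.}
The Hamming code of length $2^r-1$ has codimension $r$, and every word is within distance $1$ of a codeword. Alice flips at most one bit of $x$ to obtain a vector $x'$ whose first $2^r-1$ coordinates form a codeword. She describes $x'$ with $n-r$ bits, and Bob outputs $f(x'+y)$. Then $e(x)=I(x+x')\le t$, so $\distcu{t}(f^+)\le n-r$.

\medskip\noindent\textbf{The lower bound.}
View $f$ as $\oo$-valued, and draw $S$ with probability $\hat f(S)^2$. Since $f$ is a product over the blocks, the blocks $S^{(j)}$ of $S$ are independent. Applying~\eqref{eq:fourier} to AND gives $\Pr[S^{(j)}\cdot u=1]=t$ for every non-zero $u\in\ftwo^\ell$.

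Let $A$ be any subspace of dimension $n-r$. By Gaussian elimination, $A^\perp$ has a basis of $r$ vectors whose last non-zero coordinates are distinct. Among them are $q=r/\ell=3/t$ vectors $h_1,\dots,h_q$ whose last non-zero blocks have indices $j_1<\dots<j_q$. The blocks of $S$ before $j_i$ determine $S\cdot h_1,\dots,S\cdot h_{i-1}$. Conditioned on those blocks, $S\cdot h_i=0$ has probability $t$ or $1-t$, and so at most $1-t$. The weight of $A$ is therefore
$$\Pr[S\in A]\le\Pr[S\cdot h_1=\dots=S\cdot h_q=0]\le(1-t)^{3/t}\le\exp(-3)<\tfrac19.$$
Thus $\eps_{n-r}<1/9$, and Part~2 of Theorem~\ref{thm:structure} gives $\distlu{1/3}(f)\ge n-r+1$.
\end{proof}

\end{document}
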